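# Common Shocks and the Limits of Affine Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Yoder and Zentefis (2026) show that explanations that are affine in outcomes guarantee nothing to an ambiguity-averse decision maker once her set of priors has at least the dimension $d$ of the set of explanations. I prove this theorem in full, in a few lines and without lemmas. The proof attaches a bet to each of $d+1$ priors and takes a linear relation among the bets' effects on the explanation. The result is a shock that leaves the explanation unchanged and harms every policy at once. Shocks of this kind also handle some nonaffine explainers and shorten the proofs of the same authors' theorems on sampling error.

JEL classification: C50, D81

Keywords: ambiguity aversion, common shocks, explanations, robust decisions

## 1 Introduction

A regulator who cannot inspect a complex system must act on a summary of it. Many systems share the same summary, and some may be much more dangerous than others. When does the summary put a floor under her payoff?

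Yang, Yoder and Zentefis (2026, henceforth YYZ) study this question for a decision maker (DM) who sees a finite-dimensional explanation of a data generating process (DGP). Their Theorem 7 says that an explanation that is affine in outcomes provides no floor if the DM's set of priors has at least the dimension of the set of explanations. I take this as their main theorem, since it covers a whole class of explainers while their other theorems evaluate particular ones.

Their proof fixes a policy and a target payoff, and studies the priors under which that payoff is unattainable. It bounds the dimension of this set by contradiction, using policy-dependent functionals on a quotient of the space of outcome processes.

This paper gives a direct proof, based on two observations. First, subtracting the same random amount from the outcome of every action costs every policy the same amount. Policies, targeting and vector outcomes thus drop out of the argument. Second, only $d+1$ such shocks are needed, one for each of $d+1$ priors. Their effects on a $d$-dimensional explanation satisfy a linear relation, whose coefficients supply both the harmful DGPs and the prior under which they do harm.

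The conclusion is stronger than the original, because the harmful DGPs do not depend on the policy.

**Outline** Section 2 sets up the model. Section 3 states the theorem and its extensions, and Section 4 turns to sampling error. Section 5 compares the two proofs, Section 6 reviews earlier work, and Section 7 concludes. Proofs follow the references.

## 2 Setting

The model and terminology are those of YYZ.

**Data Generating Processes** Let $A$ be a finite set of actions and $\mathcal X\subseteq\mathbb R^K$ a compact convex set of covariates. Let $B$ be the space of bounded Borel functions $[0,1]\to\mathbb R$. The set $F$ of DGPs consists of all pairs $f=(X,Y)$ with $X:[0,1]\to\mathcal X$ continuous and onto and $Y\in B^A$. Action $a$ pays $Y_a(\omega)$ at $\omega\in[0,1]$. Write $\|Y\|_\infty:=\sup_{a,\omega}|Y_a(\omega)|$.

**Policies and Payoffs** In a *targeted* problem, the set $\Pi$ of policies consists of all Borel maps $\pi:\mathcal X\to\Delta(A)$. In an *untargeted* problem, it consists of the constant ones. Every result below covers both cases. Given a nonempty set of priors $\mathcal M\subseteq\Delta([0,1])$, define

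$$u_\mu(f,\pi):=\mathbb E_\mu[\pi(X)\cdot Y],\qquad U_{\mathcal M}(f,\pi):=\inf_{\mu\in\mathcal M}u_\mu(f,\pi).$$

The DM evaluates policies by $U_{\mathcal M}$, as in Gilboa and Schmeidler (1989).

**Explainers** An *explainer* is a map $\Gamma$ from $F$ into a finite-dimensional real vector space, and its values are *explanations*. It is *affine in $Y$* if $Y\mapsto\Gamma(X,Y)-\Gamma(X,0)$ is linear for each $X$. No continuity is assumed. The dimension of a set means the dimension of its affine hull.

### 2.1 Payoff Guarantees

A policy's guarantees with and without an explanation $\phi\in\Gamma(F)$ are

$$G(\phi,\pi):=\inf_{f\in\Gamma^{-1}(\phi)}U_{\mathcal M}(f,\pi),\qquad \underline U_{\mathcal M}(\pi):=\inf_{f\in F}U_{\mathcal M}(f,\pi).$$

The explanation *identifies* $\pi$ if $G(\phi,\pi)>\underline U_{\mathcal M}(\pi)$. The explainer is *useful for robust decisions* if there is a rule $\alpha:\Gamma(F)\to\Pi$ such that, for each $\pi$, the inequality $G(\phi,\alpha(\phi))\ge G(\phi,\pi)$ holds at every $\phi$ and is strict at some $\phi$.

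### 2.2 Common Shocks

Let $\mathbf 1:=(1,\dots,1)\in\mathbb R^A$. A *common shock* replaces $Y$ by $Y-s\mathbf 1$ for some $s\in B$. The new DGP is again in $F$. Since $\pi(x)\cdot\mathbf 1=1$, every prior $\mu$ and policy $\pi$ satisfy

$$u_\mu\big((X,Y-s\mathbf 1),\pi\big)=u_\mu\big((X,Y),\pi\big)-\mathbb E_\mu[s].\tag{1}$$

## 3 Decision Problems with Ambiguity Aversion

**Theorem 1 (Affine Explanations Guarantee Nothing).** *Let $\Gamma$ be affine in $Y$, and let $\dim\mathcal M\ge\dim\Gamma(F)$. Then*

$$\inf_{f\in\Gamma^{-1}(\phi)}\ \sup_{\pi\in\Pi}U_{\mathcal M}(f,\pi)=-\infty\quad\text{for every }\phi\in\Gamma(F).\tag{2}$$

*Consequently, $\Gamma$ is not useful for robust decisions, $G(\phi,\pi)=\underline U_{\mathcal M}(\pi)$ for all $\phi\in\Gamma(F)$ and $\pi\in\Pi$, and*

$$\max_{\pi\in\Pi}G(\phi,\pi)=\max_{\pi\in\Pi}\underline U_{\mathcal M}(\pi)=\max_{\pi\in\Pi}\ \inf_{x\in\mathcal X,\ y\in\mathbb R^A}\pi(x)\cdot y.\tag{3}$$

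The assertions after "consequently" are YYZ's Theorem 7, under the same hypotheses. Equation (2) adds that the DM would have no guarantee even if she chose her policy after nature chose the DGP.

Intuitively, each of $d+1$ affinely independent priors has a *bet*: a random variable worth one under that prior and zero under the others. An explanation of dimension $d$ cannot keep track of $d+1$ bets, so some nonzero portfolio of them goes undetected. Under each prior, the portfolio is worth its holding of that prior's bet. Some prior therefore assigns it nonzero value, and nature can scale this into an arbitrarily large loss.

**Example 1 (Two Groups).** A policymaker is told the mean of the treated outcome $Y_1$ under the uniform distribution, so $d=1$. Her two priors are uniform on $[0,\frac12)$ and on $[\frac12,1]$. The indicators of these groups serve as bets, and each moves the report by $\frac12$. Lowering all outcomes in the first group by $t$ and raising those in the second by $t$ preserves the report. Under the first prior, every policy loses $t$.

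The worst-case result, YYZ's Corollary 5, follows at once.

**Corollary 1 (Worst-Case Problems).** *If $\mathcal M$ contains every point mass, the conclusions of Theorem 1 hold for every explainer that is affine in $Y$.*

### Nonaffine Explainers

The bets are built from the priors alone, and affineness serves only to find undetected portfolios. For some nonaffine explainers, topology can find them instead.

**Proposition 1 (Symmetric Fits Guarantee Nothing).** *Let $\Gamma$ take values in a $d$-dimensional linear space $\Phi$ of bounded Borel maps $\mathcal X\to\mathbb R^A$, where $1\le d\le\dim\mathcal M$. Suppose that, for some $X$, the map $Y\mapsto\Gamma(X,Y)$ is continuous in $\|\cdot\|_\infty$ and*

$$\Gamma(X,\phi\circ X-Y)=\phi-\Gamma(X,Y)\quad\text{for all }\phi\in\Phi,\ Y\in B^A.\tag{4}$$

*Then the conclusions of Theorem 1 hold.*

Condition (4) says that reflecting the outcomes reflects the fitted model. It holds whenever the fit is the unique minimizer over $\Phi$ of an even loss function of the residuals. Proposition 1 plays no part in the proof of Theorem 1.

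## 4 Utilitarian Problems with Sampling Error

Now let $\mathcal M=\{\mu_0\}$, where $\mu_0$ is the population distribution. Explanations are computed under a sampling distribution $\mu$ with full support. The *mean explainer* reports $\mathbb E_\mu[Y]$. Given a finite-dimensional space of regressors $\hat\Phi\subseteq C(\mathcal X)$ containing the constants, the *OLS explainer* reports the unique $\phi\in\hat\Phi^A$ that solves the normal equations

$$\mathbb E_\mu\big[(Y-\phi(X))\,\psi(X)\big]=0\quad\text{for all }\psi\in\hat\Phi.$$

**Theorem 2 (Slightly Contaminated Samples Guarantee Nothing).** *Every weak-$*$ neighborhood of $\mu_0$ contains a distribution $\mu$ with full support such that the conclusions of Theorem 1 hold for the mean explainer and for every OLS explainer computed under $\mu$.*

This contains YYZ's Theorems 5 and 6. The idea of putting sample mass on states that are null in the population is theirs. Spreading that mass over a dense set removes the need for their interpolation points and specially constructed covariate process. It also lets a single $\mu$ serve for all spaces of regressors.

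## 5 Discussion

Table I compares the proof of Theorem 1 with YYZ's proof, the only earlier one I know.

| Task | YYZ (Proposition 7 and Theorem 7) | This paper |
|---|---|---|
| Handle the policy | Define a functional for each prior and policy; prove independence with test outcomes $s\,\pi(X)/\lVert\pi(X)\rVert^2$ | Use $\pi(x)\cdot\mathbf 1=1$ |
| Count dimensions | Prove a kernel inclusion, factor through a quotient, and count in its dual | Note that $d+1$ vectors in dimension $d$ are dependent |
| Find the prior and DGP | For each policy and target payoff, bound an exceptional set of priors and choose a prior outside it | Read both from the linear relation |

*Table I: The two proofs.*

Both proofs hold $X$ fixed and move $Y$ in a direction that the explainer ignores. Both use indicators and total mass to exploit the affine independence of the priors. These ingredients are already in YYZ. The simplification comes from using common shocks and choosing the bets first.

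Some dimension count is unavoidable, because the threshold for (2) is sharp. If $\mathcal M$ consists of $d\ge1$ affinely independent priors, then $\dim\mathcal M=d-1$. The affine explainer $(\mathbb E_\mu[Y_a])_{\mu\in\mathcal M}$ has dimension $d$ and reveals the payoff from always taking action $a$.

## 6 Related Literature

The closest work is YYZ, to whom the model and the impossibility theorems are due. The abstract of an earlier version (Yang, Yoder and Zentefis 2024) already announces a worst-case impossibility result.

The linear algebra used here is classical. The bets form a biorthogonal system with the priors. That too few linear measurements leave a whole line undetermined is a starting point of information-based complexity (Traub and Woźniakowski 1980). Passing from linear to continuous measurements by the Borsuk–Ulam theorem is also standard (DeVore, Howard and Micchelli 1989), and Proposition 1 applies that idea. The introduction of Krieg, Novak and Ullrich (2024) presents both arguments.

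Two other papers ask related questions. Bilodeau, Jaques, Koh and Kim (2024) show that complete and linear feature attributions can fail to improve on random guessing about a model's behavior. Bennouna, Bennouna, Amin and Ozdaglar (2025) characterize the linear observations of an unknown cost vector that suffice to solve a linear program.

## 7 Conclusion

The failure of affine explanations under ambiguity comes down to one linear relation among $d+1$ common shocks. These shocks leave every difference $Y_a-Y_b$ unchanged. The impossibility therefore persists even if the DM is also told the covariate process and every treatment effect in every state: uncertainty about the level of outcomes is enough to produce it.

## Proofs

**Proof of Theorem 1 (Affine Explanations Guarantee Nothing)** Let $d:=\dim\Gamma(F)$, and choose affinely independent $\nu_0,\dots,\nu_d\in\mathcal M$. The linear map $s\mapsto(\mathbb E_{\nu_i}[s])_{i=0}^d$ sends $B$ onto $\mathbb R^{d+1}$. Indeed, a vector $\lambda$ orthogonal to its range satisfies $\sum_i\lambda_i\nu_i=0$ (take indicators) and $\sum_i\lambda_i=0$ (take $s\equiv1$), so $\lambda=0$. Hence there are bets $s_0,\dots,s_d\in B$ with

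$$\mathbb E_{\nu_i}[s_j]=\begin{cases}1,&i=j,\\0,&i\ne j.\end{cases}\tag{5}$$

Fix $f=(X,Y)\in\Gamma^{-1}(\phi)$. The $d+1$ vectors $v_j:=\Gamma(X,Y+s_j\mathbf 1)-\phi$ lie in the $d$-dimensional space $\operatorname{span}(\Gamma(F)-\phi)$. They therefore satisfy a relation $\sum_jc_jv_j=0$ with $c_k=1$ for some $k$. Put $s:=\sum_jc_js_j$, so that $\mathbb E_{\nu_k}[s]=1$, and let $f_t:=(X,Y-ts\mathbf 1)$. Affineness gives $\Gamma(f_t)=\phi-t\sum_jc_jv_j=\phi$, while (1) gives

$$U_{\mathcal M}(f_t,\pi)\le u_{\nu_k}(f_t,\pi)=u_{\nu_k}(f,\pi)-t\le\|Y\|_\infty-t\quad\text{for every }\pi\in\Pi.$$

Letting $t\to\infty$ proves (2).

By (2), $\underline U_{\mathcal M}(\pi)\le G(\phi,\pi)=-\infty$ for all $\phi$ and $\pi$. So the two are equal, and the strict inequality required for usefulness never holds. The last term of (3) is also $-\infty$, as $y=-t\mathbf 1$ shows. ■

**Proof of Corollary 1 (Worst-Case Problems)** Distinct point masses are affinely independent, so $\dim\mathcal M=\infty$ and Theorem 1 applies. ■

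**Proof of Proposition 1 (Symmetric Fits Guarantee Nothing)** Choose priors and bets satisfying (5), and write $s^c:=\sum_jc_js_j$ for $c\in\mathbb R^{d+1}$. The map $c\mapsto\Gamma(X,s^c\mathbf 1)\in\Phi\cong\mathbb R^d$ is continuous, and it is odd by (4) with $\phi=0$.

The Borsuk–Ulam theorem states that every continuous odd map from a sphere centered at the origin of $\mathbb R^{d+1}$ into $\mathbb R^d$ has a zero (Borsuk 1933). So for each $t>0$ there is a $c$ of Euclidean norm $t\sqrt{d+1}$ with $\Gamma(X,s^c\mathbf 1)=0$. After replacing $c$ by $-c$ if necessary, $c_k\ge t$ for some $k$.

Given $\phi\in\Phi$, let $f_t:=(X,\phi\circ X-s^c\mathbf 1)$. Then $\Gamma(f_t)=\phi$ by (4). By (1) and (5), $u_{\nu_k}(f_t,\pi)\le\|\phi\circ X\|_\infty-t$ for every $\pi$. This proves (2), which implies the other conclusions as before. ■

**Proof of Theorem 2 (Slightly Contaminated Samples Guarantee Nothing)** Since $\mu_0$ has at most countably many atoms, there is a countable dense $D\subseteq[0,1]$ with $\mu_0(D)=0$. Let $\nu$ be a probability measure on $D$ that gives each of its points positive mass. For small $\varepsilon>0$, the distribution $\mu:=(1-\varepsilon)\mu_0+\varepsilon\nu$ has full support and lies in the given neighborhood.

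Fix $\hat\Phi$ and $(X,Y)\in F$. The form $(g,\psi)\mapsto\mathbb E_\nu[g(X)\psi(X)]$ is an inner product on $\hat\Phi$: if $g\circ X$ vanishes on $D$, it vanishes everywhere by continuity, and $g=0$ because $X$ is onto. Since $\hat\Phi$ is finite-dimensional, some $g\in\hat\Phi$ therefore satisfies

$$\varepsilon\,\mathbb E_\nu[g(X)\psi(X)]=-(1-\varepsilon)\,\mathbb E_{\mu_0}[\psi(X)]\quad\text{for all }\psi\in\hat\Phi.$$

Define $s\in B$ by $s:=g\circ X$ on $D$ and $s:=1$ elsewhere. Then $\mathbb E_{\mu_0}[s]=1$, and $\mathbb E_\mu[s\,\psi(X)]=0$ for every $\psi\in\hat\Phi$, including $\psi\equiv1$. Thus $f_t:=(X,Y-ts\mathbf 1)$ has the same normal equations and the same mean under $\mu$ as $(X,Y)$. By (1), $u_{\mu_0}(f_t,\pi)\le\|Y\|_\infty-t$ for every $\pi$. This proves (2) for both explainers, and the other conclusions follow as before. ■
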